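\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Polynomial-time initialization of high-index saddle dynamics\\ on Gaussian random landscapes}
\author{Claude}
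\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Discrete high-index saddle dynamics converges linearly when it starts close to a saddle point. We study the cost of finding such a starting point. Let the energy be the Gaussian random field on $\R^d$ with squared exponential covariance, fix $\theta\in(0,1/2)$ and $\sigma\in(0,1)$, and let $d$ be large. For every prescribed $k\in[\theta d,(1-\theta)d]$ we give a randomized procedure that uses $O(\log d)$ evaluations of derivatives up to order three, in exact arithmetic. With probability at least $\exp(-(\log d)^\sigma)$, saddle dynamics converges linearly from its output to a non-degenerate saddle point of index exactly $k$. On almost every realization of the energy, $d^{o(1)}$ trials from random points of a sufficiently large cube therefore suffice, at a total cost of $d^{3+o(1)}$ operations. The proof rests on a resolvent iteration with a dimension-independent linear rate, and on a local semicircle law for the Hessian conditioned on the history of that iteration.
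\end{abstract}

\noindent\textbf{Key words.} saddle dynamics, solution landscape, Morse index, random landscape, average-case complexity

\noindent\textbf{AMS subject classifications.} 37N30, 65H10, 65Y20, 60G60, 60B20

\section{Introduction}
Saddle points organize the energy landscape of a complex system. Transition states are commonly computed by the dimer method \cite{HJ} or the gentlest ascent dynamics \cite{EZ}. The construction of a solution landscape \cite{YWC} also needs saddle points of higher index, which are the targets of high-index saddle dynamics \cite{YZZ}. For an energy $E$ on $\R^d$ and a prescribed index $k$, its discrete form is
\begin{equation}\label{sd}
x^{(n+1)}=x^{(n)}-\beta\Big(I-2\sum_{i=1}^k v_i^{(n)}{v_i^{(n)}}^{\top}\Big)\nabla E(x^{(n)}),
\end{equation}
where the $v_i^{(n)}$ are orthonormal eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E(x^{(n)})$.

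Luo, Zheng, Cheng and Zhang \cite{LZCZ} proved that (\ref{sd}) converges linearly from a neighborhood of a non-degenerate index-$k$ saddle point. Later local analyses cover one-step eigenvector updates \cite{DS} and trust regions \cite{JLXY}. It is suggested in \cite[Remark 2.1]{LZCZ} that the iterates reach such a neighborhood in practice. This cannot be guaranteed in general: index-1 searches may cycle \cite{LO}, and the related min-max problem needs exponentially many queries in the worst case \cite{BCCH}. The question that remains is whether a saddle point of prescribed high index can be found efficiently, with no initial guess, in a \emph{typical} high-dimensional landscape.

Gaussian random fields are a standard model of such landscapes, and their critical points have been counted by index \cite{Fyo,BD,ABC}. Algorithms for related spin glass models produce low energies or approximate critical points \cite{Sub,HS}. A small gradient does not locate a saddle point, however, because the Hessian has eigenvalues of order $1/d$. For exact solutions, the closest result is that of Montanari and Subag \cite{MS}, who solve $d-O(\sqrt{d\log d})$ independent random polynomial equations of moderate degree in polynomial time. The system $\nabla E=0$ is square, its equations are dependent, and we also prescribe the index. We are not aware of an earlier polynomial-time guarantee for this problem.

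The main contribution of this work is such a guarantee, for the field with squared exponential covariance and for $k/d$ bounded away from $0$ and $1$.
\begin{enumerate}
\item A resolvent iteration reduces the gradient from order $1$ to order $(\log d)^a/d$, for any small fixed $a>0$, at a linear rate independent of $d$. This holds with probability tending to one (Theorem \ref{thm:I}).
\item With probability $d^{-o(1)}$, a trial of $O(\log d)$ steps ends at a point from which (\ref{sd}) converges linearly to a saddle point of index exactly $k$ (Theorem \ref{thm:main}). With restarts in a sufficiently large cube, the total cost is $d^{o(1)}$ evaluations of derivatives up to order three and $d^{3+o(1)}$ exact arithmetic operations (Corollary \ref{cor}).
\end{enumerate}

Several ideas come from earlier work. Nearly orthogonal steps chosen from the Hessian appear in \cite{Sub,MS}. Conditioning a Gaussian model on the history of an iteration goes back to \cite{Bol}. Our steps solve linear systems, so the conditional law acquires determinant weights, as in the Kac--Rice formula. We treat these weights with the estimates of \cite{BMP} and the recursive moment method of \cite{LS,HKR}.

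Section 2 gives the assumptions and the algorithm. Section 3 contains the probabilistic lemmas. In Section 4 we prove the convergence rates of the resolvent iteration, and in Section 5 we control the index and prove the main theorem. Section 6 has concluding remarks.

\section{Preliminaries}
\subsection{Notations and assumptions}
We write $|\cdot|$ for the Euclidean norm and the operator norm, and $\ip{\cdot}{\cdot}$ for the bilinear product on $\mathbb C^d$. The number of negative eigenvalues of $H$ is $\ind H$. Put $\ell=\log d$ and $\Gamma(x)=e^{-|x|^2/2}$.

\begin{assumption}\label{asm}
The energy $E$ is the centered Gaussian field on $\R^d$ with $\Ex[E(x)E(y)]=\Gamma(x-y)/d$. The index satisfies $\theta d\le k\le(1-\theta)d$ for a fixed $\theta\in(0,1/2)$.
\end{assumption}

Let $\varrho$ be the semicircle density on $[-2,2]$, and define $\gamma$ by $\int_{-2}^\gamma\varrho=k/d$. Its Stieltjes transform satisfies $m(\zeta)^2+\zeta m(\zeta)+1=0$ and $\im m>0$ for $\im\zeta>0$. A GOE matrix has entries of variance $(1+\delta_{ij})/d$.

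Fix $\sigma\in(0,1)$ and put $a=\sigma/10$. We choose $\alpha>0$ small in terms of $\theta$, and then let $d$ be large. We use three kinds of generic quantities.
\begin{itemize}
\item $C$ and $1/c$ are constants bounded by $C(\theta)$ times a power of $\log(1/\alpha)$. Thus $C\alpha$ is small.
\item $C_\alpha$ is any constant independent of $d$ and $k$.
\item $K$ is any fixed power of $\ell$.
\end{itemize}
An event has \emph{high} probability if it fails with probability at most $\ell^{-D}$, for every fixed $D$ and large $d$. It is \emph{overwhelming} if it fails with probability at most $Ke^{-\ell^2}$. We write $X\prec Y$ if $|X|\le\ell^\epsilon Y$ with high probability for every $\epsilon>0$.

Our goal is to meet the hypotheses of the following result.

\begin{theorem}[{\cite[Theorem 5.2]{LZCZ}}]\label{thm:local}
Let $\nabla E(x^*)=0$. Suppose that on $\{|x-x^*|<\delta\}$ the Hessian is $M$-Lipschitz, has index $k$, and has eigenvalues of modulus in $[\mu,L]$. Put $\hat r=2\mu/M$ and $\kappa=L/\mu$. If $r_0=|x^{(0)}-x^*|<\min\{\delta,\hat r\}$ and $\beta=2/(L+\mu)$, then (\ref{sd}) satisfies
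\[
|x^{(n)}-x^*|\le\Big(1-\frac2{\kappa+3}\Big)^n\frac{\hat r r_0}{\hat r-r_0}.
\]
\end{theorem}

\subsection{The initialization algorithm}
A trial draws a number $\tau$ and a small explicit function $h$, specified below, and sets $\cE=E-h-\tau\Gamma$. The \emph{working energy} at step $n$ is $\cE$ for $n<n_1$ and $\cE+\tau\Gamma$ for $n\ge n_1$. Its value and first three derivatives at $x_n$ are denoted by $E_n,g_n,H_n,\Theta_n$. We also use the tensor
\[
T_n[u,v,w]=\Theta_n[u,v,w]+\ip{g_n}{u}\ip vw+\ip{g_n}{v}\ip uw+\ip{g_n}{w}\ip uv .
\]
Starting from $x_0=0$ and $V_0=\spn\{g_0\}$, each step has the form
\begin{equation}\label{step}
\psi_n=(H_n-z_n)^{-1}(f_n+\omega_n),\quad x_{n+1}=x_n+\re\psi_n,\quad V_{n+1}=V_n+\spn\{\re\psi_n,\im\psi_n\},
\end{equation}
with $\eta_n=\im z_n>0$. The entries of $\omega_n$ are independent complex Gaussians of variance $d^{-7}$. They only serve to give $\psi_n$ a density. Their effect on $\psi_n$ is $O(d^{-2})$, which is below all tolerances, and we omit it from the estimates.

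Let $P_n$ be the projector onto $V_n$ and $\Pi_n=I-P_n$. The letters $u,u',u''$ range over the Gram--Schmidt basis of $V_n$. We put $\eta_u=\eta_l$ if $u$ is added at step $l$, and $\eta_u=\alpha$ if $u\in V_0$.

\medskip\noindent\textbf{Phase I} ($0\le n<N$). Set
\[
q=1-\alpha^{13},\qquad \eta_n=\alpha q^n,\qquad s_n=\alpha^{10}\eta_n,\qquad F_n=\sqrt{s_n\eta_n}.
\]
Let $n_1$ and $N$ be the first indices with $\eta_n\le\ell^{20}/d$ and $\eta_n\le\ell^a/d$, respectively. The target energy is $\gamma_n=(1-q^{2n})\gamma+1_{n\ge n_1}\tau\Gamma(x_{n_1})$. Take $\re z_n=-\eta_n$ if $E_n\ge\gamma_n$, and $\re z_n=\eta_n$ otherwise. Put $m_n=m(E_n+z_n)$.

Call $u$ \emph{recent} if $\eta_u\le\ell^{10}\eta_n$. Let $r_n$ be the projection of $g_n$ onto the recent vectors, and let $\hat r_n\in V_n$ be a unit vector with $r_n=|r_n|\hat r_n$. For $n\ge1$ and $w\in V_n$ define
\[
v_n=\Pi_{n-1}\re\psi_{n-1},\qquad J_nw=\Pi_nT_{n-1}[w,v_n,\cdot],\qquad \tilde J_nw=\Pi_n(H_n-H_{n-1})w .
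\]
Define $\xi_n$, $\varphi_n$ and $f_n$ by
\begin{equation}\label{fI}
\begin{gathered}
g_n=r_n+\tfrac12J_nv_n+\xi_n,\qquad
\varphi_n=-\tfrac12J_nv_n+\ii F_n\sqrt{\frac{2}{\im m_n}}\,\frac{J_n\hat r_n}{|J_n\hat r_n|},\\
f_n=\varphi_n-\xi_n+m_n\tilde J_n^\top\varphi_n .
\end{gathered}
\end{equation}
For $n=0$ take $J_0=\tilde J_0=0$, and replace $J_0\hat r_0/|J_0\hat r_0|$ by a unit vector orthogonal to $g_0$ and $H_0g_0$, chosen as a function of these two vectors.

\medskip\noindent\textbf{Phase II} ($N\le n<N'$). The number $N'-N$ is a constant fixed in Section \ref{sec:main}. Constants $C_\alpha$ may depend on it, but the exponents in $K$ never do. We redefine
\[
z_n=\ii\eta_n,\qquad \eta_n=\hat\eta:=\ell^{4a}/d,\qquad F_n=\ell^{2a-a(n-N)/2}/d,\qquad M_0=\lceil\ell^{6a}\rceil .
\]
Let $Y_n\in\R^{d\times M_0}$ and $y_n',y_n''\in\R^d$ have independent $N(0,1/d)$ entries. Restart with $U_N=r_N=0$ and put
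\begin{equation}\label{fII}
U_{n+1}=U_n+\frac d{M_0}Y_nY_n^\top r_n+F_ny_n',\qquad f_n=U_{n+1}-g_n+\ii F_ny_n'',\qquad r_{n+1}=\re(z_n\psi_n).
\end{equation}

\medskip\noindent\textbf{Algorithm 1} (one trial).
\begin{enumerate}
\item Draw all $Y_n,y_n',y_n''$, and let $Y$ collect the columns of the $Y_n$ and the $y_n'$. Draw $\tau$ uniformly from $\{i/d:i\in\mathbb Z,\ |i|\le\ell^5\}$. Draw $(\chi_0,\chi)$ with independent entries uniform in $[-\ell^2/d,\ell^2/d]$. Put $h(x)=(\chi_0+\ip{Y\chi}{x})\Gamma(x)$.
\item Run Phases I and II.
\item From $x_{N'}$, take $\lceil\ell\rceil$ Newton steps for $\nabla E=0$. Return the result as $x^{(0)}$.
\end{enumerate}
A trial fails if it meets a division by zero. It uses $O(\ell)$ evaluations and $O(d^3\ell)$ operations, where sampling a random number and evaluating an elementary function count as operations and $\gamma$ is precomputed.

Phase I makes the gradient small and steers the energy to $\gamma$. Phase II moves what is left of the gradient into the range of $Y$. The trial succeeds when $h$ cancels this remainder and $\tau$ corrects the index. This has probability $d^{-o(1)}$ because $Y$ has far fewer than $\log d$ columns.

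\section{Auxiliary lemmas}
Until Section \ref{sec:main} we work under a reference measure in which $\cE$, rather than $E$, is the Gaussian field and is independent of the random draws. The iterates $x_n$ then do not depend on $h$. We fix $\tau$.

\begin{lemma}\label{lem:gauss}
(a) Let $V$ be a fixed subspace, and let $G(x)$, for $x\in V$, be the compression of $\nabla^2\cE(x)+\cE(x)I$ to $V^\perp$. Then $G$ is a GOE-valued Gaussian field with correlation $\Gamma(x-x')$, independent of the restrictions of $\cE$ and $\nabla\cE$ to $V$. Form the tensor $T$ at $x\in V$ as in Section 2.2. For $w\in V$, the compression of $T[w,\cdot,\cdot]$ to $V^\perp$ is $\partial_wG(x)$. The restriction of $T$ to $V^\perp$ is independent of all these objects, and $\Ex\, T[y,y,y]T[y',y',y']=6\ip y{y'}^3/d$.

(b) With probability at least $1-e^{-d}$, the derivatives of $\cE$ of order at most $4$ have norm at most $C$ on $\{|x|\le4/\alpha\}$.

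(c) Let $D$ be positive definite with $|D^{-1}|\le d$ and $\tr D^{-1}\le Kd$, and put $|y|_D=|D^{1/2}y|$. With probability at least $1-e^{-\ell^6}$, a GOE matrix and a Gaussian tensor as in (a), viewed as forms in the norm $|\cdot|_D$, have norms at most $K\sqrt d$ and $Kd$.
\end{lemma}
\begin{proof}
For $x\in V$ and $y\in V^\perp$, expanding $e^{\ip y{y'}}$ in the covariance gives
\[
\cE(x+y)=\Gamma(y)\sum_{i\ge0}\frac1{i!}\cE^{(i)}(x)[y^{\otimes i}].
\]
The fields $\cE^{(i)}$ are independent, with covariance $i!\,\Gamma(x-x')\ip y{y'}^i/d$. The restrictions of $\cE$ and $\nabla\cE$ involve only $i=0,1$. Moreover $G=\cE^{(2)}$ and $T|_{V^\perp}=\cE^{(3)}$. This proves (a). Part (b) follows from Dudley's bound and Gaussian concentration \cite{AT}, which give $C=O(\sqrt{\log(1/\alpha)})$. For a Gaussian tensor of order $i$, the Sudakov--Fernique inequality bounds the expected norm in (c) by $Cd^{-1/2}(\tr D^{-1})^{1/2}|D^{-1}|^{(i-1)/2}$. Concentration completes the proof.
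\end{proof}

We use the bounds in (b) freely, and discard their failure event at the end. Note that adding $\tau\Gamma$ changes only $\cE^{(0)}$.

The \emph{data} at time $n$ are $\psi_0,\dots,\psi_{n-1}$, the restrictions of $\cE$ and $\nabla\cE$ to $V_n$, and the variables $Y_l,y_l',y_l''$ used so far. They determine $z_n$, $f_n$ and $H_lP_n$ for $l\le n$. In this section $V=V_n$, $P=P_n$, $\Pi=\Pi_n$, $G_l=G(x_l)$ and $j=\dim V\le C_\alpha\ell$. We denote the Gaussian law in Lemma \ref{lem:gauss}(a) by $\Pp_0$.

\begin{lemma}\label{lem:post}
Given the data, the law of $(\cE^{(i)})_{i\ge2}$ has density proportional to
\[
\cW=\prod_{l<n}|\det(H_l-z_l)|^2
\]
with respect to $\Pp_0$.
\end{lemma}
\begin{proof}
Fix $g_0$ and the auxiliary variables. Given the field and the earlier steps, $\psi_l$ has density $|\det(H_l-z_l)|^2\,p_\omega((H_l-z_l)\psi_l-f_l)$ on $\mathbb C^d$, where $p_\omega$ is the density of $\omega_l$. When $\psi_0,\dots,\psi_{n-1}$ are fixed, so is $V$, and each factor $p_\omega$ depends only on $\cE^{(0)}$ and $\cE^{(1)}$. Bayes' formula gives the claim.
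\end{proof}

We call the data \emph{regular} if, for all $l\le n$,
\begin{equation}\label{reg}
|H_lP|\le C,\qquad |E_l|\le|\gamma|+\alpha,\qquad |x_n-x_l|\le C_\alpha\sqrt{\eta_l}.
\end{equation}
In the rest of this section, probabilities are conditional on regular data. We will use $\sum_l(d\eta_l)^{-1/2}\le C_\alpha\ell^{-a/2}$.

Let $\mathcal Z$ be the set of $z$ with $|\re z|\le3\alpha$ and $\ell^{a/3}/d\le\eta=\im z\le3\alpha$. A smoothed index and its semicircle value are defined by
\[
\cN(H,\eta)=\tr\Big(\frac12-\frac1\pi\arctan\frac H\eta\Big),\qquad
\cN_0(e,\eta)=d\int\Big(\frac12-\frac1\pi\arctan\frac{\lambda-e}\eta\Big)\varrho(\lambda)\,d\lambda .
\]

\begin{lemma}\label{lem:coarse}
An event of $\Pp_0$-probability at least $1-e^{-\ell^5}$ is overwhelming. Moreover, let $\eta_c=\ell^{A_0}/d$ with $A_0$ a large constant. Let $|e|\le|\gamma|+2\alpha$, $B=G_l-e$, $z\in\mathcal Z$, $\eta\ge\eta_c$ and $m=m(e+z)$. The following bounds are overwhelming, where $\varphi,\varphi'$ range over any given data-determined subspace of $V^\perp$ of dimension at most $\ell^3$:
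\begin{gather}
\Big|\frac1d\tr(B-z)^{-1}-m\Big|\le\frac K{d\eta},\qquad
|\ip{\varphi}{((B-z)^{-1}-m)\varphi'}|\le\frac{|\varphi||\varphi'|}{(d\eta)^{0.45}},\label{coarse}\\
|\cN(B,\eta)-\cN_0(e,\eta)|\le\ell^4,\qquad
|\cN(G_l-e,\eta)-\cN(G_i-e,\eta)|\le K|x_l-x_i|/\sqrt\eta .\label{count}
\end{gather}
\end{lemma}
\begin{proof}
We use two results of \cite{BMP} for the GOE of size $d'$, normalized to have limiting spectrum $[-2,2]$.
\begin{itemize}
\item By Theorem 1.1 and Remark 1.3 there, the empirical Stieltjes transform differs from $m(\zeta)$ by at most $C\sqrt p/(d'\im\zeta)$ in $L^p$. This holds for all $p\ge1$, $|\re\zeta|\le2$ and $0<\im\zeta\le\tilde\eta$, where $\tilde\eta$ is a constant. We take $3\alpha\le\tilde\eta$.
\item By Corollary 1.5 there, with probability tending to one the eigenvalue counting function is uniformly within $O(\ell^2)$ of its semicircle value.
\end{itemize}
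Here $d'=d-j$, and the change of normalization alters $m$ by $O(j/d)$.

Integrate the first estimate from height $\eta\ge1/d$ to $\tilde\eta$, and use Gaussian concentration at height $\tilde\eta$. This shows that, under $\Pp_0$, $\log\det(B-z)$ is within $C\sqrt p\,\ell$ of its mean in $L^p$.

The ratio $\det(H_l-z_l)/\det(G_l-E_l-z_l)$ is the determinant of a $j\times j$ Schur complement. That matrix has imaginary part at most $-\eta_l$ and norm at most $C/\eta_l$, so the logarithm of the modulus of the ratio is $O(j\ell)$. Hence $\log\cW$ is within $C_\alpha(\sqrt p\,\ell^2+\ell^3)$ of a constant in $L^p$, and $\Ex_0\cW^2\le e^{C_\alpha\ell^4}(\Ex_0\cW)^2$. The Cauchy--Schwarz inequality gives the first assertion.

It now suffices to prove the bounds under $\Pp_0$. The first bounds in (\ref{coarse}) and (\ref{count}) follow from the estimates above with $p=\ell^5$. The eigenvectors of $B$ are Haar distributed and $\|(B-z)^{-1}\|_F^2\le Cd/\eta$. The Hanson--Wright inequality therefore bounds the second expression in (\ref{coarse}) by $K(d\eta)^{-1/2}|\varphi||\varphi'|$, which suffices for large $A_0$.

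For the last bound, join $G_l$ to $G_i$ by $G^t=G_l\cos t+G'\sin t$, where $G'$ is an independent GOE. The total angle is at most $|x_l-x_i|$, and $\partial_tG^t$ is a GOE independent of $G^t$. Given $G^t$, the derivative of $\cN(G^t-e,\eta)$ is thus a centered Gaussian with variance at most $C\im\tr(G^t-e-\ii\eta)^{-1}/(d\eta)$. Integrate its $L^p$ norm with $p=\ell^5$.
\end{proof}

Summing (\ref{coarse}) over dyadic values of $\eta$ shows that, for $\varphi$ as above,
\begin{equation}\label{dyadic}
\tr(|B|_{\rm abs}+1/d)^{-1}\le Kd,\qquad \ip{\bar\varphi}{(|B|_{\rm abs}+\eta_c)^{-1}\varphi}\le K|\varphi|^2 ,
\end{equation}
where $|B|_{\rm abs}=(B^2)^{1/2}$. By interlacing, the first bound also holds for $H_l$.

Lemma \ref{lem:coarse} requires $d\eta\gg j$, while the algorithm reaches $d\eta\ll j$. At these scales we work with the full Hessian. Let $H=H_l+t\Pi$ with a fixed $|t|\le\ell/d$, and put $e=E_l-t$, $B=G_l-e$ and $b=\Pi HP$. Define
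\[
\|w\|^2=|bw|^2+\eta|w|^2\quad(w\in V),\qquad
\|f\|_*=|\Pi f|+\sup_{0\ne w\in V}\frac{|\ip fw|}{\|w\|}.
\]
Unless stated otherwise, these norms refer to $H_n$ and $\eta_n$. With $m=m(e+z)$, set
\[
\cR=(H-z)^{-1},\qquad R=\Pi\cR\Pi,\qquad \hat m=\tfrac1d\tr R,\qquad \cM=(H-G_l-z-m\Pi)^{-1}.
\]
The matrix $\cM$ is determined by the data. The vector $\Psi=\cM f$ satisfies
\begin{equation}\label{M}
\im\ip{\bar f}{\Psi}=\eta|\Psi|^2+\im m\,|\Pi\Psi|^2,\qquad \|P\Psi\|+|\Pi\Psi|\le C\|f\|_* .
\end{equation}
The identity is immediate. The bound follows from the identity, from $\im m\ge c$, and from $bP\Psi=\Pi f+(e+z+m)\Pi\Psi$.

\begin{lemma}\label{lem:fine}
Uniformly in $z\in\mathcal Z$ and in data-determined $f,f'$ with $\|f\|_*,\|f'\|_*\le1$,
\begin{equation}\label{iso}
\ip{f'}{(\cR-\cM)f}\prec(d\eta)^{-0.45},\qquad \partial_z\ip{f'}{(\cR-\cM)f}\prec\eta^{-1}(d\eta)^{-0.45}.
\end{equation}
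If $\eta\le\ell^A/d$ for a fixed $A$, then also $\hat m-m\prec(d\eta)^{-1}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a priori bounds.} Put $R^\perp=(B-z)^{-1}$. The vector $\psi=\cR f$ satisfies
\begin{equation}\label{schur}
SP\psi=Pf-b^\top R^\perp\Pi f,\qquad \Pi\psi=R^\perp(\Pi f-bP\psi),\qquad S=PHP-z-b^\top R^\perp b .
\end{equation}
The same formulas with $m$ in place of $R^\perp$ describe $\cM f$. If $\eta\ge\eta_c$, then (\ref{coarse}) gives $-\im S\succeq c\|\cdot\|^2$ and the first bound in (\ref{iso}), overwhelmingly. It also gives $|\hat m|\le C$, since $R-R^\perp$ has rank at most $j$.

For $\eta<\eta_c$, compare with height $\eta_c$ using the resolvent identity and
\begin{equation}\label{ward}
|\cR f|^2=\eta^{-1}\im\ip{\bar f}{\cR f}.
\end{equation}
This gives $|\ip{f'}{\cR f}|\le C\eta_c/\eta\le K$ overwhelmingly. All these quantities are also bounded deterministically by powers of $d$. For them, bounds in the sense of $\prec$ are therefore equivalent to bounds on all fixed moments, and may be integrated in $z$ or $t$. In particular, Cauchy's formula reduces the second bound in (\ref{iso}) to the first on a slightly larger domain, where the same proof applies.

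Let $\mathsf e,\mathsf e'$ belong to an orthonormal basis of $V^\perp$. Let $\partial$ be the derivative in which each $G_i$ moves in the direction $c_i(\mathsf e\mathsf e'^\top+\mathsf e'\mathsf e^\top)$, with $c_i=\Gamma(x_i-x_l)\le1$. Lemma \ref{lem:post} and Gaussian integration by parts give
\begin{equation}\label{stein}
\Ex\,G_l[\mathsf e,\mathsf e']Z=\frac1d\,\Ex\Big[\partial Z+4Z\sum_{i<n}c_i\re R_i[\mathsf e,\mathsf e']\Big],\qquad R_i=\Pi(H_i-z_i)^{-1}\Pi .
\end{equation}

\emph{Step 2: the trace.} Put $Q=1+(e+z)\hat m+\hat m^2$, and take the trace of $\Pi(H-z)\cR\Pi=\Pi$. The term $\tr(b\cR\Pi)$ is a sum of at most $j$ terms $\ip{b^\top\mathsf e}{\cR\mathsf e}$ with $\|b^\top\mathsf e\|_*\le1$. By Step 1,
\[
Q=\tfrac1d\tr(G_lR)+\hat m^2+O(K/d).
\]
Insert this for one factor $Q$ in $\Ex|Q|^{2p}$ and apply (\ref{stein}). The derivative of $R$ cancels $\hat m^2$ and leaves $d^{-2}\tr R^2$. Using $|R|\le1/\eta$ and $\|R\|_F^2\le d\im\hat m/\eta$, we obtain
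\[
\Ex|Q|^{2p}\le C\,\Ex\Big[\Big(\frac{1+|\hat m|}{d\eta}+\sum_i\frac{|\tr(R\re R_i)|}{d^2}\Big)|Q|^{2p-1}\Big]
+C_p\,\Ex\Big[\frac{(1+|\hat m|)^2}{(d\eta)^2}|Q|^{2p-2}\Big]+d^{-2p}.
\]
Let $X$ be the supremum of $\|\hat m\|_{L^{4p}}$ over $l$, $t$ and $z\in\mathcal Z$. If $\eta_i\ge\eta$, the Frobenius bound shows that the $i$th term of the sum has $L^{2p}$ norm at most $CX\sqrt{\eta/\eta_i}/(d\eta)$. If $\eta_i<\eta$, write
\[
R_i=\Pi(H_i-z_i-\ii\eta)^{-1}\Pi-\ii\int_0^\eta\Pi(H_i-z_i-\ii y)^{-2}\Pi\,dy .
\]
Use the Frobenius norm for the first term and the trace norm for the integrand. This gives the bound $CX(1+\log(\eta/\eta_i))/(d\eta)$, and there are $O(\log\ell)$ such $i$. Hence
\[
\|Q\|_{L^{2p}}\le C_{p,\alpha}(\log\ell)^2(1+X)/(d\eta).
\]
We may assume $A\ge A_0$, so that Step 1 covers all larger $\eta$. Since $|\hat m|^2\le C(1+|Q|)$ and $d\eta\ge\ell^{a/3}$, it follows that $X\le C$. Finally $Q=(\hat m-m)(\hat m-1/m)$ and $\im(\hat m-1/m)\ge c$. This proves $\hat m-m\prec(d\eta)^{-1}$.

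\emph{Step 3: the entries.} Let $\eta<\eta_c$ and $\varphi=\Pi\cM f'$, so that $|\varphi|\le C$. Then
\[
\Delta:=\ip{f'}{(\cR-\cM)f}=-\ip{\varphi}{(G_l+m)\cR f}.
\]
Suppose that all normalized entries, for all $l,t,z$, are $\prec\Lambda$ with $1\le\Lambda\le K$. Apply (\ref{stein}) to one factor of $\Ex|\Delta|^{2p}$. The coefficient of $|\Delta|^{2p-1}$ is at most
\[
|\hat m-m||\ip{\varphi}{\cR f}|+\frac Cd\Big(|R\varphi|+\sum_i|(\re R_i)\varphi|\Big)|\cR f|\prec\frac\Lambda{\sqrt{d\eta}},
\]
by Step 2, (\ref{ward}) and $\sum_i(d\eta_i)^{-1/2}\le1$. The coefficient of $|\Delta|^{2p-2}$ is a sum of terms, each bounded by $C_p/d$ times an entry of $\cR$ times two of the norms $|\cR f|,|\cR f'|$. It is thus $\prec\Lambda^2/(d\eta)$. Hence $\Delta\prec\Lambda(d\eta)^{-1/2}$. By (\ref{M}), we may replace $\Lambda$ by $1+\ell^{-a/6}\Lambda$. Starting from $\Lambda=K$, finitely many repetitions prove (\ref{iso}).
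\end{proof}

The next lemma describes one step of (\ref{step}). We call the data \emph{graded} if they are regular and
\begin{equation}\label{graded}
\|u\|_*\le C_\alpha\eta_u^{-1/2},\qquad |\Theta_n[u,u',u'']|\le C_\alpha\min\{\eta_u,\eta_{u'},\eta_{u''}\}^{1/2}.
\end{equation}
The first bound expresses that directions used long ago have become stiff. We always have $\|u\|_*\le\eta^{-1/2}$ as well.

\begin{lemma}\label{lem:step}
Let the data be graded and $\|f_n\|_*\le CF$, where $F=F_n$. Put $\eta=\eta_n$, $\delta=(d\eta)^{-0.4}$, $\psi=\psi_n$ and $\Psi=\cM f_n$. With high probability, for any given list of $K$ data-determined vectors $f'$,
\begin{gather}
|\ip{f'}{\psi-\Psi}|\le\delta F\|f'\|_*,\qquad |P(\psi-\Psi)|\le\delta F/\sqrt\eta,\label{s1}\\
\big||\Pi\psi|^2-\im m\,|\Pi\Psi|^2/\eta\big|+|\ip{\Pi\psi}{\Pi\psi}|\le C(\eta+\delta)F^2/\eta.\label{s2}
\end{gather}
Also $|T_n[u,u',u'']|\le\delta\sqrt\eta$ on the basis of $V_{n+1}$ whenever $u'$ and $u''$ are new. If in addition $|\Pi\Psi|\ge cF$ and $|g_n|\le C_\alpha\sqrt\eta$, then $|\Theta_n[u,u',u'']|\le C_\alpha\sqrt\eta$ whenever $u''$ is new, with a constant independent of those in (\ref{graded}).
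\end{lemma}
\begin{proof}
The first bound is (\ref{iso}). The second follows by taking $f'=u$, because $\sum_u\|u\|_*^2\prec1/\eta$. For (\ref{s2}), compute $|\psi|^2$ from (\ref{ward}), (\ref{iso}) and (\ref{M}). Compute $\ip\psi\psi=\partial_z\ip{f_n}{\cR f_n}$ from (\ref{iso}) and $\partial_z\cM=\cM(I+m'\Pi)\cM$. Then subtract the $V$-components using (\ref{s1}).

Now condition further on $G_n$ and $\omega_n$, which fixes the new vectors. If all three vectors are new, $T_n[u,u',u'']$ is Gaussian with variance at most $6/d$, since $\cW$ does not involve $\cE^{(3)}$. If $u\in V$, this entry equals $\partial_uG(x_n)[u',u'']$, which under $\Pp_0$ is independent of $G_n$. Vary it with all independent Gaussian coordinates fixed. Then $G_i$ moves in a direction of rank two and norm at most $C|x_n-x_i|$. So $\log\cW$ has derivative at most $C\sum_i|x_n-x_i|/\eta_i\le C_\alpha\sqrt d$. In both cases $T_n[u,u',u'']\prec d^{-1/2}$, which gives the bound $\delta\sqrt\eta$.

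Finally, if $|\Pi\Psi|\ge cF$, then by (\ref{s2}) each new vector has the form $\re(c'\Pi\psi)\sqrt\eta/F$ with $|c'|\le C$. If $u,u'\in V$, apply (\ref{s1}) and (\ref{M}) with $f'=\Pi\Theta_n[u,u',\cdot]$. The other cases follow from the bounds on $T_n$ and $g_n$.
\end{proof}

\section{Convergence rates of the resolvent iteration}
\subsection{The first phase}
Put
\[
\varepsilon_n=2q^{3n/2},\qquad \vartheta_n=\alpha^9\sqrt{\eta_n}+\ell^{-2}+(d\eta_n)^{-1/3}.
\]
For large $d$ we have $\vartheta_n\le\alpha^9$, $\sum_{n\le N}\vartheta_n^2\le C\alpha^6$ and $\sum_ns_n\le\alpha^{-2}$.

\begin{theorem}\label{thm:I}
Let $\cE$ and $k$ satisfy Assumption \ref{asm}, and let $\alpha$ be sufficiently small. With high probability, for all $n\le N$ the data are graded, $|x_n|\le2/\alpha$, and
\begin{equation}\label{inv}
|r_n|\le\varepsilon_n,\qquad \|\xi_n\|_*\le\vartheta_nF_n,\qquad |E_n-\gamma_n|\le s_n\eta_n ,
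\end{equation}
with the Phase I definitions used also at $n=N$. Moreover $|b_Nw|^2\ge cs_N|w|^2$ on $V_N$, where $b_n=\Pi_nH_nP_n$. In particular,
\[
|g_n|\le3(1-\alpha^{13})^n\qquad(0\le n\le N).
\]
\end{theorem}
\begin{proof}
We use induction on $n$, and add the following hypotheses for $n\ge1$:
\begin{equation}\label{J}
\begin{gathered}
|v_n|^2\le2s_n,\qquad \tfrac12\sqrt{s_n}|w|\le|J_nw|\le3\sqrt{s_n}|w|,\qquad |\tilde J_n-J_n|\le C(\vartheta_n+\sqrt{s_n})\sqrt{s_n},\\
|\ip{J_nw}{\Pi_nH_{n-1}w'}|\le d^{-1/3}|J_nw|\,|\Pi_nH_{n-1}w'|\qquad(w,w'\in V_n).
\end{gathered}
\end{equation}
At $n=0$ we have $|g_0|\le3/2$, $\xi_0=0$ and $|E_0|\le\ell/\sqrt d$ with high probability. Each of the $O(\ell)$ steps below succeeds with high probability. We drop the subscript $n$, and write $y=\re\psi$ and $v^+=v_{n+1}$. The hypotheses give $|g-r|\le CF$.

\emph{Step 1: the vector $\psi$.} For $w\in V$ we have $bw=\tilde Jw+\Pi H_{n-1}w$. Since $\varphi$ lies in the complex range of $J$, (\ref{J}) gives
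\begin{equation}\label{bphi}
|\ip{bw}\varphi-\ip{\tilde Jw}\varphi|\le Cd^{-1/3}F\|w\|,\qquad |\ip{bw}\varphi|\le CF(\sqrt s|w|+\vartheta|bw|).
\end{equation}
For $n=0$ both left-hand sides vanish. The equation for $m$ gives $\cM^{-1}(m\varphi)=\varphi+mb^\top\varphi$. By (\ref{fI}), $\Psi=m\varphi+\cM\tilde f$ with $\|\tilde f\|_*\le2\vartheta F$. Also $|\varphi|^2=2F^2/\im m+O(s^2)$. Lemma \ref{lem:step} and (\ref{M}) now yield
\begin{equation}\label{psi}
|\ip{f'}{\psi-m\varphi}|\le C\vartheta F\|f'\|_*,\qquad |P\psi|\le C\vartheta\sqrt s .
\end{equation}
They also show that the pair $\re\psi/\sqrt s$, $\im\psi/\sqrt s$ is orthonormal up to an error $C\alpha$, and so is its projection onto $V^\perp$.

Together with $g_0/|g_0|$, these pairs from steps $0,\dots,n$ form a basis of $V_{n+1}$. The entries of its Gram matrix outside the diagonal blocks have Frobenius norm at most $C(\sum\vartheta_l^2)^{1/2}$. So the Gram matrix is within $C\alpha$ of the identity. Hence
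\[
|x_{n+1}-x_l|^2\le2\sum_{i\ge l}s_i\le2\alpha^{-3}\eta_l .
\]
Lemma \ref{lem:step} bounds each entry of $\Theta$ at the step when its last vector is added. The displacement bound and the bound on fourth derivatives then give the second part of (\ref{graded}) at time $n+1$.

\emph{Step 2: the operator $J_{n+1}$.} Under $\Pp_0$, condition on $G_n$ and $\omega_n$. Take an orthonormal basis of $V_{n+1}$ that extends one of $V$ and contains $v^+/|v^+|$. By Lemma \ref{lem:gauss}(a), its images under $J_{n+1}$ are independent isotropic Gaussian vectors in $V_{n+1}^\perp$, with coordinate variance $|v^+|^2/d$ or $2|v^+|^2/d$. The space $\Pi_{n+1}H_nV_{n+1}$ is fixed and has dimension $O(\ell)$. Gaussian concentration and Lemma \ref{lem:coarse} give the bounds on $J_{n+1}$ in (\ref{J}). Taylor's formula gives $|\tilde J_{n+1}-J_{n+1}|\le C(|P\psi|+s)$. This proves (\ref{J}) at time $n+1$.

\emph{Step 3: old directions become stiff.} Write $\tilde w\in V_{n+1}$ as
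\[
\tilde w=c_{-1}g_0/|g_0|+\sum_{l\le n}\re(c_l\psi_l)/\sqrt{s_l}=w+\re(c_n\psi)/\sqrt s,\qquad w\in V,
\]
and put $\eta_{-1}=\alpha$. Let $\zeta=\Pi_{n+1}H\tilde w$, so that $b_{n+1}\tilde w=\zeta+\tilde J_{n+1}\tilde w$. By (\ref{J}) and Young's inequality,
\begin{equation}\label{gain}
|b_{n+1}\tilde w|^2\ge\big(1-C(\vartheta^2+s)\big)|\zeta|^2+\tfrac18s|\tilde w|^2 .
\end{equation}
This already gives the stated bound on $b_N$.

By (\ref{step}), $\zeta=\Pi_{n+1}(bw+\zeta')$ with $\zeta'=\re(c_n\Pi f)/\sqrt s$. We have $|\zeta'|\le C\sqrt\eta|c_n|$, and by (\ref{bphi}),
\[
|\ip{bw}{\zeta'}|\le C\sqrt\eta|c_n|(\sqrt s|w|+\vartheta|bw|).
\]
Apply (\ref{s1}) to an orthonormal basis of the range of $b$. It follows that the projection of $bw$ onto the two new vectors has norm at most $C\sqrt\eta\,(\sqrt s|w|+(\vartheta+\delta\sqrt j)|bw|)$, for all $w$ at once. Since $\eta\delta^2j\le\vartheta^2$, substitution in (\ref{gain}) yields
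\[
|b_{n+1}\tilde w|^2\ge(1-\pi_n)|bw|^2+cs\sum_l|c_l|^2-C\eta|c_n|^2,\qquad \pi_n=C(\vartheta_n^2+s_n).
\]
Iterating gives $|b_{n+1}\tilde w|^2\ge\sum_l\beta_{l,n+1}|c_l|^2$, where
\[
\beta_{l,l+1}=-C\eta_l,\qquad \beta_{l,i+1}=(1-\pi_i)\beta_{l,i}+cs_i .
\]
During the first $C\alpha^{-10}$ steps after $l$ we have $\eta_i\ge\eta_l/2$ and $\pi_i\eta_l\le cs_i/2$. So $\beta_{l,i}$ increases until it exceeds $\eta_l$, which happens within these steps. Afterwards it stays above $\eta_l\prod_i(1-\pi_i)\ge\eta_l/C_\alpha$. The coefficients that have not yet exceeded $\eta_l$ are controlled by the term $\eta_{n+1}|\tilde w|^2$ in the norm. Therefore
\[
\sum_l\eta_l|c_l|^2\le C_\alpha\|\tilde w\|_{n+1}^2 ,
\]
where a subscript on a norm indicates the time.

Let $u$ be added at step $l$. It is orthogonal to the earlier vectors, and (\ref{psi}) gives $|\ip u{\psi_i}|/\sqrt{s_i}\le C\vartheta_i\sqrt{\eta_i}\|u\|_{*,i}$ for $i>l$. By the Cauchy--Schwarz inequality,
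\[
\|u\|_{*,n+1}^2\le C_\alpha\Big(\eta_l^{-1}+\sum_{l<i\le n}\vartheta_i^2\|u\|_{*,i}^2\Big).
\]
Gronwall's inequality proves the first part of (\ref{graded}), with a constant independent of $n$.

\emph{Step 4: the gradient.} Put $X=\re(m\tilde J^\top\varphi)+\re(z\psi)\in V_{n+1}$. By (\ref{step}) and (\ref{fI}),
\begin{equation}\label{gnew}
g_{n+1}=r+X+\tfrac12\Theta[y,y,\cdot]+O(Cs^{3/2}).
\end{equation}
The component in $V_{n+1}^\perp$ is $\frac12J_{n+1}v^++O(C\vartheta s+Cs^{3/2})$. Thus $|\Pi_{n+1}\xi_{n+1}|\le\vartheta F/2$.

Write $P_{n+1}\Theta[y,y,\cdot]=-|v^+|^2r+t$. The vector $t$ has three parts.
\begin{itemize}
\item The part $P_{n+1}T[v^+,v^+,\cdot]$ has coordinates at most $C\delta s\sqrt\eta$, by Lemma \ref{lem:step}.
\item The terms that contain $g-r$ have norm at most $CsF$.
\item The terms that contain $Py$ have norm at most $C\vartheta s$. Their coordinates are also at most $C_\alpha\vartheta s\sqrt\eta$. This follows by summing geometric series, using the bound on $\Theta$ from Step 1 and $|\ip u{Py}|\le C_\alpha\vartheta F/\sqrt{\eta_u}$.
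\end{itemize}
There are $O(\log\ell)$ recent vectors. For the third part, use the norm bound if $\eta\ge1/\ell$, where $\vartheta\le2\alpha^9\sqrt\eta$. Otherwise $\vartheta\le\ell^{-a/4}$, and we use the coordinate bound. It follows that the recent part of $t$ has norm at most $\alpha s\sqrt\eta$, and that every coordinate of $t$ is at most $C_\alpha s\sqrt\eta$.

In particular, each coordinate of $P_{n+1}g_{n+1}$ is at most $C_\alpha\eta^{3/2}$. By (\ref{graded}), the part along the vectors that are not recent has $*$-norm at most $C_\alpha\ell^{-5}\eta$. This proves the bound on $\xi_{n+1}$.

For $n\ge1$, the definition of $\varphi$ together with (\ref{J}) and (\ref{psi}) gives
\[
\ip{\hat r}X=-F\sqrt{2\im m}\,\frac{\ip{\tilde J\hat r}{J\hat r}}{|J\hat r|}+O(Cs^{3/2}+C\eta\vartheta\sqrt s)\le-cs\sqrt\eta,\qquad |X|\le C\eta\sqrt s .
\]
Hence
\[
\big|(1-\tfrac12|v^+|^2)r+X\big|^2\le|r|^2-cs\sqrt\eta\,|r|+C\eta^2s .
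\]
The right-hand side is convex in $|r|\in[0,\varepsilon]$, and $\varepsilon=2\alpha^{-3/2}\eta^{3/2}$. Evaluating it at the endpoints and using (\ref{gnew}), we get $|r_{n+1}|\le\varepsilon-cs\sqrt\eta$. This is at most $\varepsilon_{n+1}$, because $\varepsilon_n-\varepsilon_{n+1}\le3\alpha^{3/2}s\sqrt\eta$. For $n=0$ the bound follows directly from $|r_0|\le3/2$.

\emph{Step 5: the energy.} By (\ref{psi}),
\[
|\ip gy|\le C\varepsilon\vartheta\sqrt s+C(s+\vartheta F)F\le\alpha s\eta .
\]
Since $Hy=\re f+\re(z\psi)$, Step 1 gives $H[y,y]=s\re z+O(C\alpha s\eta)$. The bounds on $t$ and $\ip u{Py}$ give $|\Theta[y,y,y]|\le\alpha s\eta$. Therefore
\[
E_{n+1}-E_n=\tfrac12s\re z+O(C\alpha s\eta).
\]
The target moves by at most $4\alpha s\eta$. The choice of the sign of $\re z$ thus preserves the last bound in (\ref{inv}).

It remains to account for the term $\tau\Gamma$ added at time $n_1$. It shifts the energy and its target equally. It does not change $b$, $J$ or $\tilde J$, and it changes $\Theta$ by $O(\ell^5/d)$. It adds $-\tau\Gamma(x_{n_1})x_{n_1}$ to the gradient. Since $u$ is orthogonal to the iterate at which it is added, (\ref{reg}) gives
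\begin{equation}\label{xcoord}
|\ip u{x_n}|\le C_\alpha\sqrt{\eta_u},\qquad \|x_n\|_*\le C_\alpha\ell .
\end{equation}
So $r$ changes by at most $C_\alpha\ell^{10}\sqrt\eta/d$, and $\|\xi\|_*$ by at most $C_\alpha\ell^6/d$. Both are negligible in Step 4, because $d\eta_{n_1}\approx\ell^{20}$. This closes the induction. Finally, $|g_n|\le\varepsilon_n+CF_n\le3q^n$.
\end{proof}

\subsection{The second phase}
\begin{theorem}\label{thm:II}
In the setting of Theorem \ref{thm:I}, fix $A>0$. If $N'-N$ is a sufficiently large constant, then with high probability the data at time $N'$ are graded, with $\eta=\hat\eta$, and
\[
\|g_{N'}-Y\chi'\|_*\le\ell^{-A}/d,\qquad |b_{N'}w|^2\ge\frac{\ell^a}{C_\alpha d}|w|^2\quad(w\in V_{N'})
\]
for a data-determined vector $\chi'$ with $|\chi'|\le\ell/d$. Each column of $Y$ has $*$-norm at most $C_\alpha$, and $E_{N'}=\gamma+\tau\Gamma(x_{n_1})+o(1/d)$.
\end{theorem}
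\begin{proof}
Write $g_n=U_n+r_n+\xi_n$. We show by induction that the data are graded, that the lower bound on $b_n$ holds, and that
\[
\|\xi_n\|_*\le F_n,\qquad |r_n|\le F_n\sqrt{M_0/d}.
\]
At $n=N$ this follows from Theorem \ref{thm:I}, which gives $\|g_N\|_*\le C_\alpha\ell^a/d$. The constants $C_\alpha$ may grow at each of the boundedly many steps.

A new $N(0,I/d)$ vector has coordinates $\prec d^{-1/2}$, so it has $*$-norm at most $2$ by (\ref{graded}). The vector $(d/M_0)Y_nY_n^\top r-r$ has a component $\prec M_0^{-1/2}|r|$ along $r$. The rest is $O(|r|\sqrt{d/M_0})$ times a $N(0,I/d)$ vector on $r^\perp$. Hence $\|f\|_*\le CF$.

The vectors $y',y''$ are orthonormal up to $K/\sqrt d$. To the same relative accuracy they are orthogonal to $V$, to the range of $b$, and to the other terms of $f$. Since $\Pi\Psi=m(\Pi f-bP\Psi)$, this gives $|\Pi\Psi|\ge cF$. So Lemma \ref{lem:step} applies in full. In particular $|\psi|\le CF/\sqrt{\hat\eta}\le C/\sqrt d$, and the bounds on $\Theta$ and on the displacements persist.

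Let $\tilde w=w+\re(c'\psi)\sqrt{\hat\eta}/F$ with $w\in V$, and put $\zeta=bw+\re(c'\Pi f)\sqrt{\hat\eta}/F$. Testing against $y'$ and $y''$ gives $|bw|+\sqrt{\hat\eta}|c'|\le C|\zeta|$. By (\ref{s1}), the projection of $\zeta$ onto the new vectors is at most $K\sqrt{\hat\eta}|\zeta|$. Moreover $b_{n+1}\tilde w=\Pi_{n+1}\zeta+O(C|\tilde w|/\sqrt d)$, and the last error is absorbed by the lower bound on $b$. Thus
\[
|bw|+\sqrt{\hat\eta}\,|c'|\le C|b_{n+1}\tilde w| .
\]
This gives the lower bound on $b_{n+1}$, and also $\|w\|_n\le C\|\tilde w\|_{n+1}$. With (\ref{s1}) it shows that $\|f'\|_{*,n+1}\le C\|f'\|_{*,n}$ for each $f'$ in our list. We apply this to the basis vectors and to the columns of $Y$.

By (\ref{fII}), $g+H\re\psi=U_{n+1}+r_{n+1}$, and
\[
|r_{n+1}|\le CF\sqrt{\hat\eta}\le C\ell^{-a}F\sqrt{M_0/d}.
\]
So $\xi_{n+1}$ is the Taylor remainder. The coordinates of $\re\psi$ in $V_{n+1}$ are at most $C_\alpha F\max\{\eta_u,\hat\eta\}^{-1/2}$. Expanding $\Theta$ in the basis and using (\ref{graded}), we find
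\[
\|\xi_{n+1}\|_*\le C_\alpha(\log\ell)^3F^2/\hat\eta\le F_{n+1}.
\]
This closes the induction. Each step changes the energy by at most $Kd^{-3/2}$. The coefficients of $U_{N'}$ in the columns of $Y$ have norm at most $C\sum_nF_n$. Finally $\|r_{N'}+\xi_{N'}\|_*\le3\ell^aF_{N'}$, which is at most $\ell^{-A}/d$ when $N'-N$ is large.
\end{proof}

\section{Convergence to an index-$k$ saddle point}
In this section the notation $V,P,\Pi,b$ refers to time $N'$. We write $\bar x,\bar E,\bar H,\bar G$ for $x_{N'},E_{N'},H_{N'},G_{N'}$. We call the data \emph{good} if they satisfy the estimates of Section 4. This event has high probability.

\subsection{The case of approximate index}
Let $\mathcal C$ be the event $|\ind\bar H-k|\le\ell^{0.6a}$.

\begin{lemma}\label{lem:approx}
If $\tau$ is drawn as in Algorithm 1, then with probability at least $\ell^{-5}/5$ the data are good and $\mathcal C$ holds.
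\end{lemma}
\begin{proof}
Fix $\tau$ and condition on good data. Let $E^-$ and $H^-$ be the value and the Hessian of $\cE$ at $x_{n_1}$. Let $\eta_b=\ell^{A_1}/d$ with $A_1$ large, and put
\[
\mathcal D^-=\cN(H^-,\eta_b)-\cN_0(E^-,\eta_b),\qquad \mathcal D(\eta)=\cN(\bar H,\eta)-\cN_0(\bar E,\eta).
\]
Interlacing and (\ref{count}) give $|\mathcal D^-|\le2\ell^4$. We claim that, with high probability,
\begin{equation}\label{DD}
\mathcal D(\eta_b)=\mathcal D^-+O(\log\ell).
\end{equation}

Let $V_o$ be spanned by the $u$ with $\eta_u\ge\ell^{A_2}/d$, where $A_2$ is large. Compress both Hessians to $V_o\oplus V^\perp$. This removes $O(\log\ell)$ dimensions, so it changes $\cN$ by $O(\log\ell)$. For each compressed matrix,
\[
\cN=\cN(B,\eta_b)-\pi^{-1}\im\tr\log S,
\]
where $B$ is its block on $V^\perp$ and $S$ is the Schur complement (\ref{schur}) on $V_o$ at $z=\ii\eta_b$. We have $|\bar x-x_{n_1}|^2+|\bar E-E^-|\le K/d$. By (\ref{coarse}) and (\ref{count}), the two values of $\cN(B,\eta_b)-\cN_0$ differ by $O(1)$ when $A_1$ is large.

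We next compare the Schur complements. By (\ref{graded}), $|w|\le C_\alpha\ell^{-A_2/2}\sqrt d\,\|w\|$ on $V_o$. The two off-diagonal blocks differ by at most $K/\sqrt d$. The coordinate bounds on the steps give $|\ip u{\bar x-x_{n_1}}|\le K/(d\sqrt{\eta_u})$. By Taylor's formula and (\ref{graded}), the two blocks on $V_o$ therefore differ by at most $K/d$. With (\ref{coarse}), the Schur complements differ by at most $\ell^{-2}$ as forms in $\|\cdot\|$, if $A_1$ and $A_2$ are large. On the segment joining them, $-\im S\succeq c\|\cdot\|^2$. Integrating $\tr(S^{-1}dS)$ shows that $\tr\log S$ changes by $O(j\ell^{-2})$. This proves (\ref{DD}).

Put $\eta_f=\ell^{a/2}/d$. By the lower bound on $b$ in Theorem \ref{thm:II}, $\|u\|_*^2\le C_\alpha/\max\{\eta_u,\eta\}$ for all $\eta\in[\eta_f,\eta_b]$. Indeed, at time $N$ the term $\eta_N|w|^2$ in the norm is at most $C_\alpha|b_Nw|^2$, and the comparison of norms in Phase II holds equally with $|bw|$ in place of $\|w\|$. Lemma \ref{lem:fine} then gives $\tr(P\cR)\prec1/\eta$, and so
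\begin{equation}\label{fulltrace}
\tr\cR-d\,m\prec1/\eta .
\end{equation}
Since $\partial_\eta\cN=\pi^{-1}\re\tr\cR(\ii\eta)$, we obtain $\mathcal D(\eta_f)-\mathcal D(\eta_b)\prec1$. The inequality $|\arctan(1/\lambda)-\lambda/(1+\lambda^2)|\le C/(1+\lambda^2)$ implies
\begin{equation}\label{smooth}
|\ind H-\cN(H,\eta)|\le C\eta|\tr(H-\ii\eta)^{-1}| .
\end{equation}
Combining these bounds with the value of $\bar E$ gives
\[
\ind\bar H-k-\mathcal D^--d\tau\varrho(\gamma)\Gamma(x_{n_1})\prec\ell^{a/2}.
\]

Run the algorithm for all values of $\tau$ with the same field and the same other draws. With high probability, all runs have good data and satisfy this estimate. The quantities $\mathcal D^-$ and $x_{n_1}$ do not depend on $\tau$, and $1/C_\alpha\le\varrho(\gamma)\Gamma(x_{n_1})\le1$. So $\mathcal C$ holds for at least one of the at most $2\ell^5+1$ values of $\tau$.
\end{proof}

\subsection{The case of exact index}
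The data fix the gradient at $\bar x$, but they leave most of the Hessian random. We use this freedom to adjust the index and to open a spectral gap.

\begin{lemma}\label{lem:exact}
There is a power $K$ of $\ell$ such that the event $\mathcal S=\{\ind\bar H=k,\ |\bar H^{-1}|\le Kd\}$ satisfies, for all good data,
\[
\Pp(\mathcal S\mid\text{data})\ge e^{-\ell^{3a}}\big(\Pp(\mathcal C\mid\text{data})-\ell^{-10}\big).
\]
\end{lemma}
\begin{proof}
Write $G(x)=\Gamma(x-\bar x)\bar G+G^\circ(x)$, where $G^\circ$ is independent of $\bar G$ under $\Pp_0$. We vary $\bar G$ with $G^\circ$ fixed. Up to a constant, its conditional log-density is $\cL=-\frac d4\tr\bar G^2+\log\cW$.

\emph{Step 1: a shift.} Put $t_*=\ell^{0.7a}/d$, and let $\cL(t)$ be the value of $\cL$ at $\bar G+t\Pi$. Since $t_*\ll\eta_l$ for every $l$, we have, for $|t|\le2t_*$,
\[
|\cL''(t)|\le d^2+C\sum_l\eta_l^{-1}\im\tr R_l .
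\]
The right-hand side is $O(d^2)$ in every $L^p$. Integration by parts gives
\[
\Ex\,\cL'(0)^{2p}=-(2p-1)\,\Ex\,\cL'(0)^{2p-2}\cL''(0),
\]
so $\cL'(0)\prec d$. With high probability, therefore, $|\cL(t)-\cL(0)|\le\ell^{2a}$ for all $|t|\le2t_*$.

We have $\partial_t\cN(\bar H+t\Pi,\eta_f)=-\pi^{-1}d\im\hat m$. Lemma \ref{lem:fine}, (\ref{fulltrace}) and (\ref{smooth}) all apply to $\bar H+t\Pi$. They show that the shifts $\pm t_*$ change the index by at least $c\ell^{0.7a}$, in opposite directions. On $\mathcal C$ there is thus $t_0\in[-t_*,t_*]$ for which the $k$th eigenvalue of $H'=\bar H+t_0\Pi$ is zero. Let $\mathcal K$ be the spectral subspace of $H'$ for $[-1/d,1/d]$. Weyl's inequality and (\ref{fulltrace}) at height $t_*$ give $\dim\mathcal K\le\ell^a$.

For $v\in\mathcal K$ we have $bPv=-(B+t_0)\Pi v+O(|v|/d)$, where $B=\bar G-\bar E$. Apply $\eta_c(B-\ii\eta_c)^{-1}$ and use (\ref{coarse}) to get
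\[
c\sqrt{\eta_c}\,|bPv|\le2\eta_c|\Pi v|+|v|/d .
\]
By the lower bound on $b$, we have $|\Pi v|\ge|v|/K_1$ on $\mathcal K$, for a power $K_1$ of $\ell$.

Let $\mathcal C'\subset\mathcal C$ be the event on which these statements hold, $|\bar G|\le3$, and the trace bound in (\ref{dyadic}) holds for all $H_l$. The conditional probability of $\mathcal C\setminus\mathcal C'$ is at most $\ell^{-10}$.

\emph{Step 2: a rotation.} Let $X$ be an independent GOE on $V^\perp$. With $A_3$ large, put
\[
\epsilon=\ell^{-A_3}d^{-1/2},\qquad \nu=\epsilon K_1^{-2}d^{-1/2},\qquad G'=\sqrt{1-\epsilon^2}\,(\bar G+t\Pi)+\epsilon X .
\]
The GOE is invariant under such a rotation. A translation by $t\Pi$ then gives, for every $t$,
\begin{equation}\label{cov}
\Pp(\mathcal S\mid\text{data})=\Ex\Big[e^{\cL(t)-\cL(0)}\frac{\cW(G')}{\cW(\bar G+t\Pi)}1_{\mathcal S}(G')\Bigm|\text{data}\Big].
\end{equation}

Fix an outcome in $\mathcal C'$ and $|t-t_0|\le\nu/10$. Let $\Sigma$ act on $\mathcal K$ as $-1$ on the eigenvectors numbered at most $k$, and as $+1$ on the others. We require
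\[
|\epsilon X[\Pi v,\Pi v]-\nu\ip v{\Sigma v}|\le\tfrac1{10}\nu|v|^2\qquad(v\in\mathcal K).
\]
For this it suffices that $\sqrt d\,X$, restricted to $\Pi\mathcal K$, lie within $1/(10K_1^2)$ of a given matrix of norm at most one. This has probability at least $\exp(-C_\alpha\ell^{2a}\log\ell)$.

Two further requirements on $X$ are overwhelming. The first is that $\epsilon X$ have norm at most $\rho=K\ell^{-A_3}$ with respect to $D=|H'|_{\rm abs}+1/d$. This is Lemma \ref{lem:gauss}(c). The second is that the ratio of weights in (\ref{cov}) be at least $1/2$. To see this, let $\cR_l$ be the resolvent of the shifted $H_l$ at $z_l$, and let $Z_l$ be the change in $H_l$ caused by the rotation. It is a bounded multiple of $\epsilon X$ plus a matrix of norm $O(\epsilon^2)$. The trace norm of $\cR_l$ is at most $Kd$, and its operator norm is at most $d$. By Gaussian concentration, $\tr(\cR_lZ_l)$ and $\|\cR_l^{1/2}Z_l\cR_l^{1/2}\|_F$ are both at most $K\ell^{-A_3}$. Expanding $\log\det(I+\cR_lZ_l)$ and summing over $l$ proves the second requirement.

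Under these requirements, the new Hessian $H''$ is $H'+\epsilon X$ plus a matrix of norm at most $\nu/5$. Let $v=v_0+v_1$ lie in the span of the first $k$ eigenvectors of $H'$, with $v_0\in\mathcal K$ and $v_1\perp\mathcal K$. Then
\[
H''[v,v]\le-\tfrac9{10}\nu|v_0|^2+2\rho|v_0|_D|v_1|_D-(\tfrac12-\rho)|v_1|_D^2+\tfrac15\nu|v|^2\le-\tfrac12\nu|v|^2 ,
\]
because $|v_0|_D^2\le2|v_0|^2/d$, and $\rho^2/d\ll\nu\ll1/d$ for large $A_3$. In the same way $H''\succeq\nu/2$ on the span of the other eigenvectors. By the Courant--Fischer theorem, $\mathcal S$ holds at $G'$.

Finally, average (\ref{cov}) over $t\in[-2t_*,2t_*]$. On $\mathcal C'$, a fraction at least $1/K$ of these values satisfies $|t-t_0|\le\nu/10$. This proves the lemma.
\end{proof}

\subsection{The main theorem}\label{sec:main}
We now return to the true law, in which $E$ is Gaussian and independent of the draws.

\begin{theorem}\label{thm:main}
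Let Assumption \ref{asm} hold and fix $\sigma\in(0,1)$. The constants $\alpha$ and $N'-N$ can be chosen so that the following holds for all $d\ge d_0(\theta,\sigma)$. With probability at least $\exp(-(\log d)^\sigma)$ over $E$ and the draws, Algorithm 1 returns a point $x^{(0)}$ with $|x^{(0)}|\le3/\alpha$ that lies within $d^{-10}$ of a non-degenerate index-$k$ saddle point $x^*$ of $E$. Moreover, the hypotheses of Theorem \ref{thm:local} then hold with
\[
\delta=d^{-2},\qquad L,M=O(1),\qquad \kappa\le d(\log d)^{O(1)} .
\]
In particular, (\ref{sd}) converges linearly from $x^{(0)}$ to $x^*$.
\end{theorem}
\begin{proof}
We first work under the reference measure. By Lemmas \ref{lem:approx} and \ref{lem:exact}, the data are good and $\mathcal S$ holds with probability at least $e^{-2\ell^{3a}}$. We may include in the definition of good data the bounds
\begin{equation}\label{origin}
|\cE(0)|+|Y^\top\nabla\cE(0)|\le\ell/\sqrt d,\qquad |Y|\le2 ,
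\end{equation}
which have high probability. Intersecting with overwhelming events, and with the event of Lemma \ref{lem:gauss}(b), leaves probability at least $e^{-3\ell^{3a}}$.

\emph{Step 1: a weighted norm.} Let $D=|\bar G-\bar E|_{\rm abs}+\eta_c$. Put $\mathsf N(y)=\|Py\|+|\Pi y|_D$, where $\|\cdot\|$ is taken at height $\eta_c$, and let $\mathsf N^*$ be the dual norm. Then $|y|\le\eta_c^{-1/2}\mathsf N(y)$. By (\ref{dyadic}), $\mathsf N^*(f)\le K\|f\|_*$ for the data-determined vectors used below.

Let $\cR=(\bar H-\ii\eta_c)^{-1}$. Formula (\ref{schur}), with (\ref{dyadic}) applied to the range of $b$, gives $\mathsf N(\cR f)\le K\mathsf N^*(f)$ for all $f$. Also
\[
\bar H^{-1}=\cR-\ii\eta_c\cR^2-\eta_c^2\cR\bar H^{-1}\cR .
\]
On $\mathcal S$ it follows that
\begin{equation}\label{inverse}
\mathsf N(\bar H^{-1}f)\le K\mathsf N^*(f).
\end{equation}

Next, $\Theta_{N'}$ has norm at most $Kd$ as a trilinear form in $\mathsf N$. We check this block by block.
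\begin{itemize}
\item For three arguments in $V$, expand in the basis and use (\ref{graded}). Each of the $j^3$ terms is at most $C_\alpha d$.
\item For two arguments in $V$, apply (\ref{dyadic}) to the data-determined vectors $\Pi\Theta_{N'}[u,u',\cdot]$.
\item For at most one argument in $V$, apply Lemma \ref{lem:gauss}(c) to $T_{N'}$. Under $\Pp_0$ these blocks are independent of $\bar G$, and Lemma \ref{lem:coarse} transfers the bound. The difference $T_{N'}-\Theta_{N'}$ has norm at most $3d\,\mathsf N^*(g_{N'})\le K$.
\end{itemize}
Recall that $E=\cE+\tau\Gamma+h$. The derivatives of $h$ are $O(K/d)$, and the fourth derivative of $E$ is bounded. So $\nabla^3E(\bar x+y)$ has $\mathsf N$-norm at most $Kd$ whenever $\mathsf N(y)\le1/d$.

\emph{Step 2: cancelling the remainder.} The choice $\chi=-\chi'/\Gamma(\bar x)$, $\chi_0=-\ip{Y\chi}{\bar x}$ gives $h(\bar x)=0$ and $\nabla h(\bar x)=-Y\chi'$. It lies well inside the cube from which $(\chi_0,\chi)$ is drawn. Under the reference measure, that draw is independent of everything considered so far, and it has $O(\ell^{6a})$ coordinates. With probability at least $\exp(-C_\alpha\ell^{6a}\log\ell)$, every coordinate is within $\ell^{-A}/d$ of this choice.

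On that event $|h(\bar x)|\le K\ell^{-A}/d$. We have
\[
\nabla h=\Gamma Y\chi-hx,\qquad \nabla^2h=h(xx^\top-I)-\Gamma\big(Y\chi x^\top+x(Y\chi)^\top\big).
\]
By Theorem \ref{thm:II} and (\ref{xcoord}), $\mathsf N^*(\nabla E(\bar x))\le K\ell^{-A}/d$, and $\nabla^2E(\bar x)-\bar H$ has $\mathsf N$-norm at most $K\ell^{-A}$.

\emph{Step 3: Newton's method.} None of the exponents in $K$ depends on $A$. We now choose $A$ large, which fixes $N'-N$. Then (\ref{inverse}) also holds for $\nabla^2E(\bar x)$, and the first Newton step has $\mathsf N$-length at most $K\ell^{-A}/d$. The product of this length, the bound on the inverse, and the Lipschitz constant $Kd$ is less than $1/10$.

By the Newton--Kantorovich theorem \cite{Ort}, there is a zero $x^*$ of $\nabla E$ within twice that length of $\bar x$, and Newton's method converges to it quadratically. After $\lceil\ell\rceil$ steps the error is below $d^{-10}$. Every matrix on the segment from $\bar H$ to $\nabla^2E(x^*)$ is invertible and satisfies (\ref{inverse}). So $x^*$ has index $k$, and $|\nabla^2E(x^*)^{-1}|\le Kd$. The derivative bounds now give the hypotheses of Theorem \ref{thm:local}, with $\delta=d^{-2}$ and $\mu=1/(Kd)$.

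\emph{Step 4: the true law.} By the Cameron--Martin formula, the density of the true law with respect to the reference measure is
\[
\exp\Big(-d(\chi_0+\tau)\cE(0)-d\ip{Y\chi}{\nabla\cE(0)}-\tfrac d2\big((\chi_0+\tau)^2+|Y\chi|^2\big)\Big).
\]
Under (\ref{origin}) the exponent is $O(K/\sqrt d)$. The true probability of success is therefore at least $\exp(-C_\alpha\ell^{6a}\log\ell)$. Since $6a<\sigma$, the proof is complete.
\end{proof}

A trial can be started at any point by translating $E$. We \emph{accept} its output $x$ if $x$ is within $3/\alpha$ of the starting point, $|\nabla E(x)|\le d^{-9}$, $\ind\nabla^2E(x)=k$ and $|\nabla^2E(x)^{-1}|\le d^2$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, for almost every $E$ there is $\Lambda_0(E)$ with the following property. Let $\Lambda\ge\Lambda_0(E)$, and run $\lceil4\ell e^{\ell^\sigma}\rceil$ independent trials from uniform random points of $[-\Lambda,\Lambda]^d$. With probability at least $1-1/d$, some output is accepted, and from every accepted output (\ref{sd}) converges linearly to a non-degenerate index-$k$ saddle point. The trials use $d^{o(1)}$ evaluations of derivatives up to order three and $d^{3+o(1)}$ operations.
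\end{corollary}
\begin{proof}
The covariance tends to zero at infinity, so $E$ is ergodic under translations \cite[Chapter 6]{Adl}. Apply the pointwise ergodic theorem to the probability, given $E$, that a trial succeeds. Apply it also to the indicator that the bounds of Lemma \ref{lem:gauss}(b) fail for $E$ around the starting point. For almost every $E$ and large $\Lambda$, a trial succeeds with probability at least $\frac12e^{-\ell^\sigma}$, and these bounds fail with probability at most $2e^{-d}$.

A successful trial is accepted. Conversely, when the derivative bounds hold, the Newton--Kantorovich theorem places an accepted point within $2d^{-7}$ of a critical point. Theorem \ref{thm:local} then applies with $\delta=d^{-3}$ and $\mu=d^{-2}/2$. The total failure probability is at most $d^{-2}+d^{o(1)}e^{-d}$.
\end{proof}

\section{Concluding remarks}
The local theory of high-index saddle dynamics assumes a starting point near the target. For the Gaussian landscape of Assumption \ref{asm}, we have shown that such a point can be computed in polynomial time for every prescribed index in $[\theta d,(1-\theta)d]$. Each step of the resolvent iteration renews the small eigenvalues of the Hessian. Directions used earlier then become stiff, and the residual along them can be removed.

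The result is asymptotic. The constants are far from practical, the arithmetic is exact, and the ergodic argument does not bound the size of the cube in Corollary \ref{cor}. We do not claim that (\ref{sd}) converges from a random point without the initialization. Indices $k=o(d)$ correspond to the edge of the spectrum, where the bound $\im m\ge c$ fails, and they are not covered. It would also be of interest to treat other covariances and non-gradient systems.

\begin{thebibliography}{99}\small
\bibitem{Adl} R. J. Adler, \emph{The Geometry of Random Fields}, Wiley, 1981.
\bibitem{AT} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}, Springer, 2007.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Random matrices and complexity of spin glasses, \emph{Comm. Pure Appl. Math.}, 66 (2013).
\bibitem{BCCH} M. Bernasconi, M. Castiglioni, A. Celli and A. Hollender, Min-max optimization requires exponentially many queries, arXiv:2605.13806.
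\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.}, 325 (2014).
\bibitem{BMP} P. Bourgade, K. Mody and M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.}, 390 (2022); arXiv:2103.06841.
\bibitem{BD} A. J. Bray and D. S. Dean, Statistics of critical points of Gaussian fields on large-dimensional spaces, \emph{Phys. Rev. Lett.}, 98 (2007).
\bibitem{DS} Q. Du and B. Shi, Convergence analysis of the discrete constrained saddle dynamics and their momentum variants, arXiv:2601.22341.
\bibitem{EZ} W. E and X. Zhou, The gentlest ascent dynamics, \emph{Nonlinearity}, 24 (2011).
\bibitem{Fyo} Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, \emph{Phys. Rev. Lett.}, 92 (2004).
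\bibitem{HKR} Y. He, A. Knowles and R. Rosenthal, Isotropic self-consistent equations for mean-field random matrices, \emph{Probab. Theory Related Fields}, 171 (2018).
\bibitem{HJ} G. Henkelman and H. J\'onsson, A dimer method for finding saddle points on high dimensional potential surfaces using only first derivatives, \emph{J. Chem. Phys.}, 111 (1999).
\bibitem{HS} B. Huang and M. Sellke, Optimization algorithms for multi-species spherical spin glasses, \emph{J. Stat. Phys.}, 191 (2024).
\bibitem{JLXY} G. Ji, L. Li, Z. Xu and J. Yin, Trust-region high-index saddle dynamics for ill-conditioned saddle-point computation, arXiv:2611.15709.
\bibitem{LS} J. O. Lee and K. Schnelli, Local law and Tracy--Widom limit for sparse random matrices, \emph{Probab. Theory Related Fields}, 171 (2018).
\bibitem{LO} A. Levitt and C. Ortner, Convergence and cycling in walker-type saddle search algorithms, \emph{SIAM J. Numer. Anal.}, 55 (2017).
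\bibitem{LZCZ} Y. Luo, X. Zheng, X. Cheng and L. Zhang, Convergence analysis of discrete high-index saddle dynamics, \emph{SIAM J. Numer. Anal.}, 60 (2022); arXiv:2204.00171.
\bibitem{MS} A. Montanari and E. Subag, On Smale's 17th problem over the reals, arXiv:2405.01735.
\bibitem{Ort} J. M. Ortega, The Newton--Kantorovich theorem, \emph{Amer. Math. Monthly}, 75 (1968).
\bibitem{Sub} E. Subag, Following the ground states of full-RSB spherical spin glasses, \emph{Comm. Pure Appl. Math.}, 74 (2021).
\bibitem{YWC} J. Yin, Y. Wang, J. Z. Y. Chen, P. Zhang and L. Zhang, Construction of a pathway map on a complicated energy landscape, \emph{Phys. Rev. Lett.}, 124 (2020).
\bibitem{YZZ} J. Yin, L. Zhang and P. Zhang, High-index optimization-based shrinking dimer method for finding high-index saddle points, \emph{SIAM J. Sci. Comput.}, 41 (2019).
\end{thebibliography}
\end{document}
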